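# A One-Induction Proof of Optimality for Weighted Stochastic Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the optimality theorem of Ito, Fujimoto, and Tadokoro for weighted stochastic Riccati (WSR) equations. The theorem concerns linear systems with independent and identically distributed (i.i.d.) matrices and positive definite cost matrices. It states that every WSR solution with a positive definite value matrix yields an optimal infinite-horizon controller for the associated weight. We complete a square and then perform one induction on the horizon. No stability result, Riccati convergence or uniqueness theorem, or transversality condition is used, and controllers of infinite cost need no separate treatment. The induction also gives a sharp finite-horizon bound. For small sensitivity parameters and smooth weighted moments, the same inequality shortens the proofs of uniqueness in a compact set, Newton convergence, and mean-square stability. Under these conditions it also proves local convergence of the WSR difference equations.

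## 1 Introduction

Linear systems with i.i.d. matrices describe effects such as random sampling (De Koning, 1982) and control-dependent noise (Todorov, 2005). Their expected quadratic cost is minimized through a stochastic Riccati equation (De Koning, 1982; Morozan, 1983). Ito et al. (2023) introduced the WSR equations, in which the expectation carries a weight that depends on the solution itself. Their main result, Theorem 1, turns a positive definite solution into an optimal controller and covers risk-neutral and risk-sensitive linear designs together.

The difficulty in such a theorem is that a solution of a Bellman equation need not be the optimal cost (Bertsekas, 2017). For the scalar system $x_{t+1}=2x_t+u_t$ with stage cost $u_t^2$, the function $3x^2$ solves the Bellman equation, although the optimal cost is zero. A proof must therefore use the positive definiteness of the state cost.

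Earlier proofs do so in two ways. The first identifies the given solution with the limit of the Riccati iteration. Ito et al. (2023, Appendices A and B) change the probability density and invoke five statements adapted from De Koning (1982), on Lyapunov equations, stabilizability, convergence, optimality, and uniqueness. Coppens et al. (2020, Appendix A.2) and Du et al. (2020, Section 3) also use convergence and uniqueness in the unweighted case.

The second way is the classical verification argument, the shortest earlier route that we know. Cheng and Chen (2026, Section 3.2) give a recent version for sampled systems. It has four steps:

- (a) complete the square;
- (b) set aside controllers of infinite cost, and telescope the finite expected values for the others;
- (c) show that the terminal term vanishes for those controllers;
- (d) show that the candidate controller is one of them.

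We keep (a) and replace (b)–(d) by one induction. Our contributions are the following.

1. **Simplicity:** The optimality theorem is proved in full in Appendix A. The only result quoted there is Tonelli's theorem.
2. **Finite horizons:** The proof gives an explicit lower bound on the $N$-stage cost of every controller (Theorem 1). The bound is attained in an example (Section 5).
3. **Solvability:** For small sensitivity parameters and under Assumption 2, the same inequality gives uniqueness in a compact set, smoothness, and local convergence of two solution methods (Theorems 2–4). No Kronecker products or spectral radii are needed.
4. **Stability:** Mean-square stability under those conditions, and weighted mean-square stability under the conditions of Theorem 1, each follow in a few lines (Theorems 5 and 6).

The scaling device behind the induction is not new. It comes from relaxed dynamic programming (Lincoln and Rantzer, 2006; Rantzer, 2006), where it bounds the distance from value iteration to the optimal cost. It is also related to the concave operators of Krasnosel'skii (1964). We apply it to a function not yet known to be the optimal cost, so that the estimate itself proves optimality. Norms scaled by a positive definite matrix, as in Appendix B, were used for Riccati iterations by Du et al. (2020) and Lee (2021).

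Theorems 1, 2, 4, 5, and 6 contain the theorems with the same numbers in Ito et al. (2023). Section 2 states the two problems, and Sections 3 and 4 solve them. Section 5 works out an example, Section 6 concludes, and the appendices contain the proofs.

**Notation:**

- $\mathbb R^n_{\rm sym}$: the real symmetric $n\times n$ matrices, with the usual orders $\succeq$ and $\succ$
- $\mathrm E$: expectation, with values in $[0,\infty]$ for nonnegative variables and the convention $0\cdot\infty=0$
- $D$: the derivative with respect to the matrix arguments, with the parameter $\theta$ fixed

## 2 Problem setting

### 2.1 Target systems

Consider
$$x_{t+1}=A_tx_t+B_tu(x_t),\tag{1}$$
where $x_0\in\mathbb R^n$ is deterministic and the controller $u:\mathbb R^n\to\mathbb R^m$ is any Borel map. The vectors $\Lambda_t$ listing the entries of $(A_t,B_t)$ are i.i.d. copies of a vector $\Lambda$, which lists those of $(A,B)$. Ito et al. (2023) assume that $\Lambda$ has a continuous density, but we do not need this.

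### 2.2 Main problems

Fix $Q\succ0$ and $R\succ0$, and put $c(x,v):=x^\top Qx+v^\top Rv$. For a weight $w\ge0$ with $\mathrm E[w(\Lambda)]=1$, define
$$W_t:=\prod_{s=0}^{t}w(\Lambda_s),\qquad J_N(u,x_0):=\mathrm E\Big[\sum_{t=0}^{N-1}W_t\,c(x_t,u(x_t))\Big].\tag{2}$$
Thus $J_0=0$, and the increasing limit $J_\infty:=\lim_{N\to\infty}J_N$ exists in $[0,\infty]$.

The designer specifies a desired weight $w_{\rm d}(\Lambda;\theta,u,J)$. It depends on a sensitivity parameter $\theta\in\mathbb R$, a controller $u$, and a cost estimate $J:\mathbb R^n\to\mathbb R$. The next assumption is in force throughout.

**Assumption 1 (Desired weight).** For each $(\theta,u,J)$, the function $w_{\rm d}(\cdot\,;\theta,u,J)$ is measurable, nonnegative, and of mean one. It equals $1$ when $\theta=0$.

**Problem 1 (Controller design).** Given $w_{\rm d}$ and $\theta$, find $u_*$, $J_*$, and $w$ such that $w=w_{\rm d}(\cdot\,;\theta,u_*,J_*)$ and
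$$J_\infty(u_*,x)=J_*(x)=\min_uJ_\infty(u,x)\qquad\text{for all }x\in\mathbb R^n.\tag{3}$$
As in Ito et al. (2023), $w$ is held fixed in the minimization.

**Definition 1 (Second-moment stability).** System (1) is *weighted mean-square (WMS) stable* if $\mathrm E[W_t\|x_t\|^2]\to0$ for every $x_0$. It is *mean-square (MS) stable* if this holds with $1$ in place of $W_t$.

**Problem 2 (Stability analysis).** Establish these properties for the controller that solves Problem 1.

## 3 Proposed proof: solution to Problem 1

### 3.1 Optimality from the WSR equations

**Definition 2 (WSR equations; Ito et al., 2023).** For $z=(\Pi,L)\in\mathbb R^n_{\rm sym}\times\mathbb R^{m\times n}$, define the weighted expectation
$$\mathcal E_{z,\theta}[\phi]:=\mathrm E\big[\phi(\Lambda)\,w_{\rm d}(\Lambda;\theta,\ x\mapsto-Lx,\ x\mapsto x^\top\Pi x)\big].$$
Put
$$\begin{aligned}H&:=R+\mathcal E_{z,\theta}[B^\top\Pi B],\\ G&:=H^{-1}\mathcal E_{z,\theta}[B^\top\Pi A],\\ F&:=Q+\mathcal E_{z,\theta}[A^\top\Pi A]-\mathcal E_{z,\theta}[A^\top\Pi B]\,G.\end{aligned}\tag{4}$$
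These are defined where $\mathcal E_{z,\theta}[\Lambda\Lambda^\top]$ is finite and $H\succ0$. With $\Phi(z,\theta):=(F,G)$, the WSR equations are
$$z=\Phi(z,\theta).\tag{5}$$

**Theorem 1 (Solution to Problem 1).** *For any $\theta$, let $(\Pi_*,L_*)$ be any solution of (5) with $\Pi_*\succ0$. Then*
$$u_*(x)=-L_*x,\qquad J_*(x)=x^\top\Pi_*x,\qquad w=w_{\rm d}(\cdot\,;\theta,u_*,J_*)$$
*solve Problem 1. Moreover, let $\rho\in(0,1)$ satisfy $(1-\rho)\Pi_*\preceq Q$. For every controller $u$, state $x$, and horizon $N\ge0$,*
$$J_N(u,x)\ge(1-\rho^N)\,x^\top\Pi_*x,\qquad J_N(u_*,x)\le x^\top\Pi_*x.\tag{6}$$

*Proof.* See Appendix A. ∎

**Remark 1 (Contribution of Theorem 1).** The first assertion is the main theorem of Ito et al. (2023), with no added hypothesis. A suitable $\rho$ always exists because $Q\succ0$. The bounds (6) are the induction hypothesis, and (3) is their limit. Neither bound contains a terminal term, so nothing has to be shown about the long-run behavior of the state.

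The remaining results on (5) use a prescribed compact set $\mathbb S$ of pairs $(\Pi,L)$ with $\Pi\succ0$.

**Assumption 2 (Nominal solution and smoothness).**

1. The interior of $\mathbb S$ contains a solution $\bar z=(\bar\Pi,\bar L)$ of (5) for $\theta=0$.
2. The map $(z,\theta)\mapsto\mathcal E_{z,\theta}[\Lambda\Lambda^\top]$ is finite and $C^2$ on an open set containing $\mathbb S\times\{0\}$.

Both conditions follow from Assumption 2 of Ito et al. (2023). Their further condition of MS stabilizability is not used.

**Theorem 2 (Uniqueness and smoothness).** *Under Assumption 2, there is $\theta_{\rm u}>0$ such that (5) has exactly one solution $z_*(\theta)=(\Pi_*(\theta),L_*(\theta))$ in $\mathbb S$ whenever $|\theta|\le\theta_{\rm u}$. This solution is $C^2$ in $\theta$ on $(-\theta_{\rm u},\theta_{\rm u})$.*

*Proof.* See Appendix C. ∎

### 3.2 How to solve the WSR equations

The first method iterates the WSR difference equations $z_{s+1}=\Phi(z_s,\theta)$.

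**Theorem 3 (Local convergence of the difference equations).** *Under Assumption 2, there are a neighborhood $\mathbb B$ of $\bar z$, a norm, and $\sigma\in(0,1)$ with the following property, for a suitable choice of $\theta_{\rm u}$ in Theorem 2. If $|\theta|\le\theta_{\rm u}$ and $z_0\in\mathbb B$, then all iterates are defined and*
$$\|z_s-z_*(\theta)\|\le\sigma^s\|z_0-z_*(\theta)\|.$$

*Proof.* See Appendix C. ∎

**Remark 2 (Contribution of Theorem 3).** Theorem 3 of Ito et al. (2023) identifies the limit of the iteration on the assumption that it converges. Here convergence is proved, but only for small $|\theta|$ and initial values near $\bar z$.

The second method applies Newton's iteration
$$z_{\ell+1}=z_\ell-Dh(z_\ell,\theta)^{-1}h(z_\ell,\theta)\tag{7}$$
to the residual $h=(f,g)$ of Ito et al. (2023), where
$$\begin{aligned}f&:=\mathcal E_{z,\theta}[(A-BL)^\top\Pi(A-BL)]+L^\top RL+Q-\Pi,\\ g&:=HL-\mathcal E_{z,\theta}[B^\top\Pi A].\end{aligned}$$

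**Theorem 4 (Newton's method).** *Under Assumption 2, there are $\theta_{\rm n}>0$ and $K>0$ with the following property. For $|\theta|<\theta_{\rm n}$, the iteration (7) started at $\bar z$ is well defined, converges to $z_*(\theta)$, and satisfies*
$$\|z_{\ell+1}-z_*(\theta)\|\le K\|z_\ell-z_*(\theta)\|^2.$$

*Proof.* See Appendix D. ∎

## 4 Proposed proof: solution to Problem 2

**Theorem 5 (MS stability).** *Under Assumption 2, there is $\theta_{\rm ms}>0$ such that (1) with $u(x)=-L_*(\theta)x$ is MS stable for $|\theta|<\theta_{\rm ms}$.*

*Proof.* See Appendix E. ∎

**Theorem 6 (WMS stability).** *In the setting of Theorem 1, system (1) with $u=u_*$ satisfies*
$$\mathrm E[W_t\,x_t^\top\Pi_*x_t]\le\rho^t\,x_0^\top\Pi_*x_0.$$
*In particular, it is WMS stable.*

*Proof.* See Appendix F. ∎

## 5 Numerical example

Let $n=m=1$ and $Q=R=1$. Let $A$ and $B$ be independent centered normal variables with variances $1/3$ and $1$. We use the risk-sensitive weight of Ito et al. (2023, Example 2), which here becomes
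$$w_{\rm d}\propto\exp\big(\theta\Pi(A-BL)^2\big).$$
Where this function is not integrable, we set $w_{\rm d}=1$.

Suppose that $L=0$, $\Pi>0$, and $2\theta\Pi<3$. The weight changes the variance of $A$ to $1/(3-2\theta\Pi)$ and leaves $B$ centered and independent of $A$. Hence $G=0$, and (5) reduces to
$$\Pi=1+\frac{\Pi}{3-2\theta\Pi}.$$
For $\theta=1/4$, both $\Pi_*=2$ and $\Pi_*=3$ are solutions. The WSR equations can thus have several positive definite solutions. Theorem 1 applies to each, with its own weight.

In both cases, the weighted variance of $A$ equals $\rho:=1-1/\Pi_*$, and $(1-\rho)\Pi_*=Q$. Therefore
$$J_N(u_*,x)=\sum_{t=0}^{N-1}\rho^tx^2=(1-\rho^N)\Pi_*x^2.$$
The lower bound in (6) is attained for every $N$.

## 6 Conclusion

The optimality theorem for the WSR equations follows from one completed square and one induction. Under Assumption 2 and for small $|\theta|$, the same inequality yields the local solvability theory. Existence of solutions and convergence of the difference equations for large $|\theta|$ are not addressed here.

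## Appendix A. Proof of Theorem 1

Put $V(x):=x^\top\Pi_*x$ and $\mathcal E[\phi]:=\mathrm E[w(\Lambda)\phi(\Lambda)]$. By the choice of $w$, this is the weighted expectation in (4) at $z=(\Pi_*,L_*)$. By the choice of $\rho$, we have $c(x,v)\ge(1-\rho)V(x)$.

**Completing the square.** Equations (4) and (5) say that
$$\mathcal E[B^\top\Pi_*A]=HL_*,\qquad Q+\mathcal E[A^\top\Pi_*A]=\Pi_*+L_*^\top HL_*.$$
Expanding the left side below therefore gives, for all $x$ and $v$,
$$c(x,v)+\mathcal E[V(Ax+Bv)]=V(x)+(v+L_*x)^\top H(v+L_*x).\tag{8}$$
Thus $c+\mathcal E[V]\ge V$, with equality at $v=-L_*x$. Average this inequality and $c\ge(1-\rho)V$ with weights $1-\epsilon$ and $\epsilon$. For $\epsilon\in[0,1]$, we obtain
$$c(x,v)+(1-\epsilon)\,\mathcal E[V(Ax+Bv)]\ge(1-\rho\epsilon)V(x).\tag{9}$$

**Induction.** The term $t=0$ in (2) has mean $c(x_0,u(x_0))$, because $\mathrm E[w(\Lambda)]=1$. In the other terms, factor out $w(\Lambda_0)$ and integrate over $\Lambda_1,\Lambda_2,\dots$ first. Tonelli's theorem gives the identity
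$$J_{N+1}(u,x)=c(x,u(x))+\mathcal E\big[J_N(u,Ax+Bu(x))\big]\tag{10}$$
in $[0,\infty]$.

Both bounds in (6) hold for $N=0$. Suppose that they hold for $N$ and all $x$. Then (10) and (9) with $\epsilon=\rho^N$ give
$$J_{N+1}(u,x)\ge c(x,u(x))+(1-\rho^N)\,\mathcal E[V(Ax+Bu(x))]\ge(1-\rho^{N+1})V(x),$$
while (10) and (8) give
$$J_{N+1}(u_*,x)\le c(x,u_*(x))+\mathcal E[V(Ax+Bu_*(x))]=V(x).$$
This proves (6). Letting $N\to\infty$ yields $J_\infty(u_*,x)\le V(x)\le J_\infty(u,x)$ for every $u$, including $u_*$. This is (3), and $w=w_{\rm d}(\cdot\,;\theta,u_*,J_*)$ holds by definition. ∎

## Appendix B. Supporting results for Theorems 2–6

In the setting of Appendix A, taking $v=-L_*x$ in (8) gives
$$\mathcal E[V((A-BL_*)x)]=V(x)-c(x,-L_*x)\le\rho V(x).\tag{11}$$
At a pair $z$ that need not solve (5), the expansion behind (8) reads
$$c(x,v)+\mathcal E_{z,\theta}[(Ax+Bv)^\top\Pi(Ax+Bv)]=x^\top Fx+(v+Gx)^\top H(v+Gx).\tag{12}$$

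From here through Appendix E, Assumption 2 holds, and $V$ and $\rho$ refer to the solution $\bar z$ at $\theta=0$. At $\theta=0$ the weight is $1$, so $\Phi(z,0)=(F_0(\Pi),G_0(\Pi))$ does not depend on $L$. Define a norm on $\mathbb R^n_{\rm sym}$ by
$$|X|:=\max_{x\ne0}\frac{|x^\top Xx|}{V(x)}.$$

**Lemma 1 (Contraction toward the nominal solution).** *Every $P\succeq0$ satisfies $|F_0(P)-\bar\Pi|\le\rho\,|P-\bar\Pi|$.*

*Proof.* Put $\epsilon:=|P-\bar\Pi|$ and $\epsilon':=\min\{\epsilon,1\}$, so that $(1-\epsilon')\bar\Pi\preceq P\preceq(1+\epsilon)\bar\Pi$. By (12),
$$x^\top F_0(P)x=\min_v\big\{c(x,v)+\mathrm E[(Ax+Bv)^\top P(Ax+Bv)]\big\}.$$
By (9), this minimum is at least $(1-\rho\epsilon')V(x)\ge(1-\rho\epsilon)V(x)$. Choosing $v=-\bar Lx$ and using (11) shows that it is at most $(1+\rho\epsilon)V(x)$. ∎

## Appendix C. Proof of Theorems 2 and 3

Near $\mathbb S\times\{0\}$, we have $\Pi\succ0$ and hence $H\succeq R$, so $\Phi$ is $C^2$ there. Lemma 1 shows that $\bar z$ is the only solution in $\mathbb S$ at $\theta=0$. Taking $P=\bar\Pi+sX$ in the lemma and letting $s\to0$ gives $|DF_0(\bar\Pi)X|\le\rho|X|$.

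Use the norm $\|(X,Y)\|:=|X|+\eta\|Y\|_{\rm F}$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm. Choose $\eta>0$ so small that
$$\eta\|DG_0(\bar\Pi)X\|_{\rm F}\le\tfrac{1-\rho}{2}|X|\qquad\text{for all }X.$$
Then $\|D\Phi(\bar z,0)\|\le(1+\rho)/2$. Fix $\sigma$ strictly between $(1+\rho)/2$ and $1$.

By continuity, there are a closed ball $\mathbb B\subset\mathbb S$ with center $\bar z$ and radius $r>0$, and a number $\theta_{\rm u}>0$, such that the following hold for $|\theta|\le\theta_{\rm u}$:

1. $\|D\Phi(z,\theta)\|\le\sigma$ for $z\in\mathbb B$.
2. $\|\Phi(\bar z,\theta)-\bar z\|<(1-\sigma)r$.
3. $\Phi(z,\theta)\ne z$ for $z\in\mathbb S\setminus\operatorname{int}\mathbb B$.

For the third property, note that $\|\Phi(z,0)-z\|$ has a positive minimum on the compact set $\mathbb S\setminus\operatorname{int}\mathbb B$, and that $\Phi(\cdot,\theta)\to\Phi(\cdot,0)$ uniformly there as $\theta\to0$.

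By the first two properties, $\Phi(\cdot,\theta)$ is a $\sigma$-contraction of $\mathbb B$ into its interior. Banach's fixed-point theorem gives a unique fixed point $z_*(\theta)\in\mathbb B$ and the estimate of Theorem 3. The third property excludes other solutions in $\mathbb S$.

Finally, $I-D\Phi$ is invertible on $\mathbb B$. The implicit function theorem gives a local $C^2$ branch of solutions through each $z_*(\theta)$ with $|\theta|<\theta_{\rm u}$. By uniqueness, this branch coincides with $z_*$. ∎

## Appendix D. Proof of Theorem 4

Equation (12) with $v=-Lx$, together with (4), gives
$$f=F-\Pi+(L-G)^\top H(L-G),\qquad g=H(L-G).$$
Hence $h(z_*(\theta),\theta)=0$. Since $L=G$ at $(\bar z,0)$, the derivative $Dh(\bar z,0)$ is $I-D\Phi(\bar z,0)$ followed by the map $(X,Y)\mapsto(-X,HY)$. Both are invertible.

The rest is the standard Newton estimate (Kelley, 1995, Chapter 5). Choose a closed ball $\mathbb B'\subset\mathbb B$ with center $\bar z$ and radius $r'>0$ on which $\|(Dh)^{-1}\|\le a$ and $\|D^2h\|\le b$ for all small $|\theta|$, with $a,b>0$. If $z_\ell$ and $z_*=z_*(\theta)$ lie in $\mathbb B'$, Taylor's formula gives
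$$\|z_{\ell+1}-z_*\|\le a\,\|h(z_*,\theta)-h(z_\ell,\theta)-Dh(z_\ell,\theta)(z_*-z_\ell)\|\le\tfrac{ab}{2}\|z_\ell-z_*\|^2.$$
For small $|\theta|$, the distance $\delta:=\|\bar z-z_*(\theta)\|$ satisfies $2\delta\le r'$ and $ab\delta\le1$. The closed ball of radius $\delta$ about $z_*(\theta)$ then contains $\bar z$ and lies in $\mathbb B'$. Each step from this ball at least halves the error. The theorem follows with $K=ab/2$. ∎

## Appendix E. Proof of Theorem 5

Fix $\gamma\in(\rho,1)$. By (11) at $\theta=0$, the inequality
$$\mathrm E[(A-BL)^\top\bar\Pi(A-BL)]\prec\gamma\bar\Pi$$
holds at $L=\bar L$. By continuity, it holds at $L=L_*(\theta)$ for small $|\theta|$. Since $\Lambda_t$ is independent of $x_t$, we obtain $\mathrm E[V(x_{t+1})]\le\gamma\,\mathrm E[V(x_t)]$. As $\bar\Pi\succ0$, this implies $\mathrm E[\|x_t\|^2]\to0$. ∎

## Appendix F. Proof of Theorem 6

Return to the notation of Appendix A, and put $W_{-1}:=1$. The pair $(W_{t-1},x_t)$ is independent of $\Lambda_t$. Hence $\mathrm E[W_tV(x_t)]=\mathrm E[W_{t-1}V(x_t)]$, and (11) gives
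$$\mathrm E[W_tV(x_{t+1})]=\mathrm E\big[W_{t-1}\,w(\Lambda_t)\,V((A_t-B_tL_*)x_t)\big]\le\rho\,\mathrm E[W_{t-1}V(x_t)].$$
Iterating proves the stated bound, and $\Pi_*\succ0$ gives WMS stability. ∎
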